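# Discrete Factor Analysis with Imperfect Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored factor analysis assumes that each binary latent variable has an observation that depends on no other latent variable. We show that this assumption may fail by a constant amount, independent of the number $m$ of latent variables, without causing any asymptotic bias. Suppose each latent variable has three anchors, conditionally independent given all latent variables, with noise rates known to constant accuracy. Each anchor may depend on every other latent variable in an unknown way, provided this leakage is small in a degree-weighted $\ell_1$ norm. For leakage of bounded degree, including noisy-or and logistic anchors with any number of parents, we recover all moments of fixed order from $N$ unlabeled samples in polynomial time with error $O(\sqrt{\log m/N})$. This holds for every latent distribution and matches the rate for fully observed data. One anchor per variable suffices when the leakage is known. When it is unknown, two anchors alone do not.

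## 1 Introduction

Diseases, skills and opinions are seldom recorded directly, and they are seldom independent. Halpern, Horng and Sontag (2015) showed how to learn the joint behavior of such variables from *anchors*, observations with a single latent parent. If the anchors' noise rates are known, each low-order moment of the latent variables is a linear function of low-order moments of the anchors.

Real anchors have other parents as well. A word that signals pneumonia is occasionally written for a patient with asthma. Halpern et al. note this problem and find experimentally that constraining the moments to the marginal polytope reduces its effect. Their guarantees, however, require perfect anchors. Does imperfection force an error that no amount of data can remove?

There are two obstacles to removing it. First, even known leakage is hard to undo. Correcting one anchor requires the values of its other parents, whose anchors need correcting in turn. These requirements form cycles, and reusing a noisy observation introduces bias. Second, the leakage is unknown, and it looks like correlation between the latent variables, which is what we want to measure.

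We overcome the first obstacle with a randomized procedure that reads a latent variable and then rewrites the anchors so that they can be read again. We overcome the second by letting three sets of anchors calibrate one another.

**Contributions:**

- For one anchor per variable with small known leakage, we construct exactly unbiased estimators of all latent moments, with bounds independent of $m$ (Theorem 1).
- For three anchors per variable with small unknown leakage of bounded degree, we recover moments of fixed order at the optimal rate in polynomial time. A further, arbitrary error of size $\tau$ in the anchors' conditional probabilities costs only $O(\tau^2)$ (Theorem 2).
- In the same setting, we recover the noisy-or loadings of all other observations of bounded total weight (Theorem 3).
- We show that two anchors are insufficient, that the $\tau^2$ term is needed, and that small total influence cannot replace the weighted norm (Theorem 4).

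> **Algorithm 1.** Learning with imperfect anchors.
>
> *Input:* unlabeled data, three anchors per latent variable, and their nominal links.
>
> 1. Estimate the leakage of every anchor (Section 3.3).
> 2. Recover the latent moments (Section 3.4).
> 3. Build a model of $P(Y)$ (Section 4.1).
> 4. Learn the remaining factor loadings (Section 4.2).

**Road map:** Section 2 defines imperfect anchors. Section 3 recovers moments, Section 4 builds models from them, and Section 5 gives lower bounds. Proofs are in the appendices.

## 2 The imperfectly anchored factor analysis task

**Notation:** The latent vector $Y\in\{0,1\}^m$ has an arbitrary distribution $P$. The $n$ binary observations are independent given $Y$. We write

$$y_S=\prod_{i\in S}y_i,\qquad \mu_S=\mathbb E\,Y_S,\qquad \|f\|_P=(\mathbb E f(Y)^2)^{1/2}.$$

Fix $\rho\in(0,1/2]$ and put $R=2/\rho$. The *weight* of $f=\sum_S f_Sy_S$ is

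$$\|f\|=\sum_S|f_S|(2R)^{|S|}.$$

In particular, $|f(y)|\le\|f\|$. The letter $C$ denotes positive constants, possibly different at each occurrence, that are bounded by a fixed polynomial in $1/\rho$. Running times count expected arithmetic operations.

**Imperfect anchors:** A *link* is a known function

$$\sigma(t,x)=q_t+\sum_{j\ge1}\sigma_{t,j}x^j,\qquad t\in\{0,1\},\ |x|<1,$$

with $q_0,q_1\in[0,1]$, $\Delta:=q_1-q_0\ge\rho$, $\sigma_{t,1}\ge\rho$ and $|\sigma_{t,j}|\le1$. We call $q_0,q_1$ the *nominal rates*. Different anchors may have different links.

**Definition 1.** Let $A$ be an observation with link $\sigma$, and let $p(y)=\Pr(A=1\mid Y=y)$. Then $A$ is an *$(\varepsilon,d,\tau)$-anchor* for $Y_i$ if some polynomial $u$ of degree at most $d$ satisfies

$$\|u\|\le\varepsilon,\qquad \|p-\sigma(y_i,u(y))\|_P\le\tau .$$

We call $u$ the *leakage*. A perfect anchor with known rates has $\varepsilon=\tau=0$. Since $u$ may contain a constant term and a term in $y_i$, it also absorbs small errors in the nominal rates.

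**Examples:**

- The noisy-or link is $1-(1-q_t)e^{-x}$, with $1-q_t\ge\rho$.
- The logistic link is $\operatorname{sigmoid}(\operatorname{logit}q_t+x)$, with $q_t(1-q_t)\ge\rho$.
- The additive link is $q_t+x$. It imposes no parametric form on the leakage.

In the first two examples, $d=1$ covers every anchor whose coefficient vector lies within $\ell_1$ distance $\rho\varepsilon/4$ of the nominal one. Such an anchor may have all $m$ latent variables as parents.

## 3 Recovering moments of latent variables

### 3.1 Previous work – perfect anchors and tensor uniqueness

With perfect anchors, the matrix $P(A\mid Y)$ is a Kronecker product and can be inverted one coordinate at a time (Chaganty and Liang, 2014; Halpern et al., 2015). Leakage destroys this factorization, and ignoring it produces a bias proportional to its size.

One can instead regard the model as a mixture with $2^m$ components and use tensor uniqueness (Kruskal, 1977; Allman et al., 2009). Identifiability is known for generic parameters (Gu and Xu, 2018; Zhang et al., 2026). It is also known under patterns of exact zeros, such as three perfect anchors (Gu, 2022) or two triangular blocks with additional conditions (Lee and Gu, 2025). These results do not give algorithms that are polynomial in $m$.

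Quantitative tensor uniqueness (Bhaskara et al., 2014) depends on the number of components and on condition numbers, and here both are exponential. Even for perfect anchors with flip probability $\eta$, the smallest singular value of $P(A\mid Y)$ is $(1-2\eta)^m$. The efficient noisy-or algorithms of Jernite et al. (2013) and Arora et al. (2017) need no anchors, but assume independent latent variables.

Known leakage also arises as cross-talk in quantum readout, where Maciejewski et al. (2021) correct marginals up to an error controlled by the cross-talk. We know of no earlier exact inversion with dimension-free bounds.

Our method uses several existing ideas:

- unbiased label correction (Natarajan et al., 2013);
- sampling from signed mixtures of operations (Temme et al., 2017);
- contraction of influences (Dobrushin, 1968);
- multiplicative updates for generalized linear models (Kakade et al., 2011; Klivans and Meka, 2017), also used with corrupted inputs by Goel et al. (2019);
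- estimators insensitive to first-order nuisance error (Chernozhukov et al., 2018).

### 3.2 Known leakage – reading an anchor more than once

Consider one anchor $A_i$ for each $Y_i$, with conditional probability $p_i(y)$ and nominal rates $q_{i,t}$. Define

$$s_i(a)=\frac{a_i-q_{i,0}}{\Delta_i},\qquad r_i(y)=\frac{p_i(y)-q_{i,y_i}}{\Delta_i}.$$

Then $|s_i|,|r_i|\le1/\rho$ and $\mathbb E[s_i(A)\mid Y=y]=y_i+r_i(y)$.

**A resampling identity:** Let $\psi_y$ be the law of $A$ given $Y=y$. Consider two kinds of operator on signed measures on $\{0,1\}^m$. The operator $T_{i,t}$ redraws coordinate $i$ from $\mathrm{Bernoulli}(q_{i,t})$. The operator $\Pi_i$ multiplies by $s_i$ and then applies $T_{i,1}$. They satisfy

$$\Pi_i\psi_y-r_i(y)\,T_{i,1-y_i}\psi_y=y_i\,\psi_y. \tag{1}$$

The right side is $y_i$ times the *original* law. A procedure that implements the left side therefore estimates $y_i$ and leaves the anchors fit for reuse. This lets it evaluate the correction $r_i(y)$ by calling itself, even around cycles.

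**The reader:** An *expansion* of a function is a formal sum $f=\sum_\omega c_\omega y_\omega$. Each $\omega$ is a finite word over $\{1,\dots,m\}$, and $y_\omega$ is the product of the corresponding variables. Letters and words may repeat. For an expansion we write $\|f\|=\sum_\omega|c_\omega|(2R)^{|\omega|}$. This weight is submultiplicative. A monomial $y_S$ is the word listing $S$ in increasing order.

Let $\hat r_i$ be a guess for $r_i$, given by an expansion of weight at most $1/9$. Put $\chi_{i,1}=y_i$ and $\chi_{i,0}=1-y_i$, and expand

$$\chi_{i,t}\,\hat r_i=\sum_\omega c_{i,t,\omega}y_\omega .$$

> **Algorithm 2.** $\mathrm{Read}(i)$, acting on an array $a$ shared by all recursive calls. Choose one of the following branches.
>
> - With probability $1/2$: set $w=2s_i(a)$, redraw $a_i\sim\mathrm{Bernoulli}(q_{i,1})$, and return $w$.
> - For each $(t,\omega)$, with probability $|c_{i,t,\omega}|R^{|\omega|-1}$: call Read on the letters of $\omega$ in turn, obtaining $w_1,\dots,w_{|\omega|}$. Redraw $a_i\sim\mathrm{Bernoulli}(q_{i,1-t})$. Return $-\operatorname{sign}(c_{i,t,\omega})\,R\prod_j(w_j/R)$.
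> - With the remaining probability, return $0$.

For an expansion $f$, the procedure $\mathrm{Eval}(f)$ starts from a fresh copy of the observed anchors. It chooses the term $\omega$ with probability $|c_\omega|R^{|\omega|}/\|f\|$, reads its letters in turn, and returns $\operatorname{sign}(c_\omega)\|f\|\prod_j(w_j/R)$. If no term is chosen, it returns $0$. Any upper bound on $\|f\|$ may be used in place of $\|f\|$.

**Lemma 1.** *Let the true $r_i$ be arbitrary, let $\|\hat r_i\|\le1/9$ for every $i$, and put $\delta=\max_i\|\hat r_i-r_i\|_P$. Then $\mathrm{Eval}(f)$ makes $O(1)$ calls in expectation, is bounded in absolute value by $\|f\|$, and satisfies*

$$\big\|\,\mathbb E[\mathrm{Eval}(f)\mid Y]-f(Y)\,\big\|_P\le\|f\|\,\delta .$$

When the guesses are correct, there is no bias at all.

**Theorem 1.** *Suppose each $Y_i$ has one anchor whose conditional probability is known and satisfies $\|p_i-q_{i,y_i}\|\le\rho/9$. For every $S$, there is a randomized function of the anchors that is bounded by $(2/\rho)^{|S|}$ and has conditional mean exactly $y_S$ given $Y=y$. Hence the law of the anchors determines $P$.*

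### 3.3 Estimating the leakage

Now let each $Y_i$ have three $(\varepsilon,d,\tau)$-anchors $A_i^1,A_i^2,A_i^3$, with all $3m$ anchors distinct and $d\ge1$. We call $A^v=(A_1^v,\dots,A_m^v)$ the $v$-th *view*.

Let $\mathcal U$ be the set of polynomials of degree at most $d$ and weight at most $\varepsilon$. A candidate leakage $z\in\mathcal U$ for an anchor of $Y_i$ gives the guess

$$r[z]=\frac{\sigma(y_i,z(y))-q_{y_i}}{\Delta}=\frac1\Delta\sum_{t}\chi_{i,t}\sum_{j\ge1}\sigma_{t,j}z^j. \tag{2}$$

The last expression is an expansion of weight at most $C\varepsilon$. For small $\varepsilon$, a choice of candidates therefore defines a procedure $\mathrm{Eval}^v$ for each view.

**Calibrating one anchor:** Fix $A_i^v$, and let $v',v''$ be the other two views. We regress $A_i^v$ on the latent variables, weighting by whether those views agree about $Y_i$. View $v'$ supplies the regressors and view $v''$ supplies the instruments. Given $z\in\mathcal U$ and a sample, compute for each $|S|\le d$

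$$G_S(z)=\sum_{t=0}^1\Big[(s_i(A^v)-t)\,\mathrm{Eval}^{v'}(\chi_{i,t})-\mathrm{Eval}^{v'}(\chi_{i,t}\,r[z])\Big]\,\mathrm{Eval}^{v''}(\chi_{i,t}\,y_S). \tag{3}$$

Write $\langle G,h\rangle=\sum_S G_Sh_S$. The next lemma says that $G$ points toward the true leakage.

**Lemma 2.** *Let $\varepsilon\le1/C$, and suppose all guesses used by the readers have $\|\cdot\|_P$ error at most $\delta$. If $u$ is the leakage of $A_i^v$, then for every $z\in\mathcal U$,*

$$\mathbb E\langle G(z),u-z\rangle\ \ge\ \frac\rho4\|u-z\|_P^2-C(\varepsilon\delta^2+\tau^2).$$

The factor $\varepsilon$ in front of $\delta^2$ makes repeated calibration a contraction.

**The schedule:** Start with all candidates equal to zero. For $N\ge8$, run rounds $j=1,\dots,J$, where $J=\lfloor\log_2N\rfloor-2$. Round $j$ keeps the readers fixed and uses $2^j$ fresh samples. For each anchor, it runs exponential weights over the vertices $\pm\varepsilon(2R)^{-|S|}y_S$ of $\mathcal U$, with gain vector (3) evaluated at the current iterate. The average iterate becomes the new candidate.

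### 3.4 Moment recovery at the fully observed rate

Calibration gives $\delta$ of order $N^{-1/4}$. A majority vote squares this error. Let $\operatorname{maj}(a,b,c)=ab+bc+ca-2abc$, and expand

$$F_S(y^1,y^2,y^3)=\prod_{i\in S}\operatorname{maj}(y_i^1,y_i^2,y_i^3).$$

Replace each monomial $y^1_{S_1}y^2_{S_2}y^3_{S_3}$ by $\prod_v\mathrm{Eval}^v(y_{S_v})$. Let $\hat\mu_S$ be the average of the result over the samples not used in calibration.

**Theorem 2.** *There is $\varepsilon_0\ge1/\mathrm{poly}(1/\rho)$ with the following property. Suppose each latent variable has three $(\varepsilon_0,d,\tau)$-anchors, and put $L=d\log(m+1)+\log(1/\beta)$. For every distribution $P$ and every $k\ge1$, the algorithm uses $N$ unlabeled samples and, with probability at least $1-\beta$, achieves*

$$\max_{|S|\le k}|\hat\mu_S-\mu_S|\ \le\ C^k\left(\sqrt{L/N}+\tau^2\right).$$

*On the same event, every anchor's estimated conditional probability satisfies $\|\hat p-p\|_P^2\le C(\sqrt{L/N}+\tau^2)$. The running time is $N\big((m+1)^{d+1}+C^k(m+1)^k\big)$, up to factors polynomial in $d$ and $\log m$.*

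For fixed $\rho,d,k$ and $\tau=0$, this is the optimal rate for estimating $m$ means even when $Y$ is observed. For noisy-or or logistic anchors and $k=2$, the time is $\tilde O(Nm^2)$, about the cost of tabulating pairwise counts.

**Corollary 1.** *Suppose each latent variable has three anchors with $\tau=0$ and leakage of weight at most $\varepsilon_0$, of any degree. Among such models with the given links, the law of the anchors determines $P$ and the anchors' conditional probabilities on the support of $P$. For $m\ge2$ and $\alpha\le1/2$, moments of order at most $k$ can be estimated within $C^k\alpha$, with probability $0.99$, using $O(\alpha^{-2}\log(1/\alpha)\log m)$ samples and time $C^km^{O(k+\log(1/\alpha))}$.*

## 4 Model learning

### 4.1 Learning $P(Y)$

Inclusion–exclusion converts the recovered moments into $k$-variable marginal tables, increasing the error by at most a factor $2^k$. Any structure learner that needs only approximate marginals can then be applied. For example, the algorithm of Chow and Liu (1968) needs $k=2$. Under Theorem 2 with $\tau=0$, its input converges to the true marginals despite the leakage.

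### 4.2 Learning factor loadings, $P(X\mid Y)$

Let a non-anchor observation have the noisy-or form

$$\Pr(X_j=0\mid y)=e^{-\theta_j\cdot\bar y},\qquad \bar y=(1,y),\quad \theta_j\ge0,\quad \|\theta_j\|_1\le W.$$

Its failure probabilities are $e^{-\theta_{j,i}}$. After calibration, run exponential weights over $\{w\ge0:\|w\|_1\le W\}$ with gains

$$G_\ell(w)=\big[\mathrm{Eval}^1(e^{-w\cdot\bar y})-(1-X_j)\big]\,\mathrm{Eval}^2(\bar y_\ell),$$

where the exponential is expanded as a power series. Let $\hat\theta_j$ be the average iterate.

**Theorem 3.** *In the setting of Theorem 2, use $N$ further samples and time $\tilde O(Nnm)$. With probability at least $1-2\beta$, all such observations satisfy*

$$\|(\hat\theta_j-\theta_j)\cdot\bar y\|_P^2\le e^{C(W+1)}\left(\sqrt{(L+\log n)/N}+\tau^2\right).$$

*If $Y_i$ has mean squared distance at least $\gamma$ from every affine function of the other latent variables, then $(\hat\theta_{j,i}-\theta_{j,i})^2$ is at most $1/\gamma$ times this bound.*

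This step does not condition on Markov blankets and needs no graph for $P(Y)$.

### 4.3 Putting it all together

The table summarizes moment recovery for fixed $\rho$ and $k$, with leakage below the thresholds of Theorems 1 and 2.

| Anchors per variable | Leakage | Moment error |
|---|---|---|
| 1 | known, any degree | $O(\sqrt{\log m/N})$ |
| 2 | unknown, degree 1, weight $\varepsilon$ | $\Omega(\varepsilon)$ in the worst case, for every $N$ |
| 3 | unknown, degree $d$ | $O(\sqrt{d\log m/N})$ |
| 3 | as above, with remainder $\tau$ | $O(\sqrt{d\log m/N}+\tau^2)$ |

## 5 Limits of recovery

The following examples use the additive link with nominal rates $1/4$ and $3/4$, and $\rho=1/2$. Only the anchors are observed.

**Theorem 4.**

*(a) For $0<\lambda\le1/4$, there are two models with $m=2$, two anchors per variable, and leakage of degree one and weight at most $9\lambda$. They have the same anchor law and the same tables $P(A_i^v\mid Y_i)$. Yet $\operatorname{Cov}(Y_1,Y_2)$ is $\lambda/2$ in one and $-\lambda/2$ in the other.*

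*(b) For $0<\tau\le1/8$ and $m\ge2$, there are two models with three anchors per variable, in which every conditional probability is within $\tau$ of its nominal rate. Their values of $\mathbb EY_1$ differ by at least $8\tau^2$. Their anchor laws are within total variation distance $(11/16)^{m-1}$.*

By (a), two imperfect anchors need not determine even the sign of a correlation, although their exact noise rates are supplied. By (b), the $\tau^2$ term cannot be improved with subexponentially many samples.

Part (b) also explains why the norm penalizes degree. Take $\tau=\varepsilon/(2m)$ and let $m$ be a large multiple of $\log N$. The largest changes in the leakage caused by single flips then sum to at most $\varepsilon$. Nevertheless, every estimator has worst-case error $\Omega(\varepsilon^2/\log^2N)$.

## 6 Conclusion

Anchors do not have to be exact. With three per variable, unknown leakage below a dimension-free threshold can be removed using unlabeled data, whatever the dependence among the latent variables.

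We have not optimized the threshold or tested the method experimentally. We also retain the assumption that observations are independent given the full latent vector. It remains open when non-anchor observations can replace the second and third anchors.

## A Correctness of the reader

**Identity (1).** Let $\nu_t=\mathrm{Bernoulli}(q_{i,t})$ and $x=y_i+r_i(y)$. The $i$-th factor of the product measure $\psi_y$ is $(1-x)\nu_0+x\nu_1$. The operator $\Pi_i$ replaces it by $x\nu_1$, and $T_{i,t}$ replaces it by $\nu_t$. Hence the $i$-th factor of $(\Pi_i-y_i)\psi_y$ is $x\nu_1$ if $y_i=0$, and $(x-1)\nu_0$ if $y_i=1$. In both cases it equals $r_i(y)\nu_{1-y_i}$.

**Proof of Lemma 1.** Since $\|\chi_{i,0}\|+\|\chi_{i,1}\|=1+4R$,

$$\sum_{t,\omega}|c_{i,t,\omega}|(2R)^{|\omega|}\le\frac{1+4R}9\le\frac R2 .$$

Using $|\omega|\le2^{|\omega|-1}$, we obtain

$$\sum_{t,\omega}|c_{i,t,\omega}|R^{|\omega|-1}\le\frac12,\qquad \sum_{t,\omega}|c_{i,t,\omega}|\,|\omega|\,R^{|\omega|-1}\le\frac14. \tag{4}$$

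The first inequality shows that the branch probabilities are valid. By the second, each call makes at most $1/4$ direct recursive calls in expectation. The call tree therefore has expected size at most $4/3$ and is finite almost surely. By induction on this tree, every returned value lies in $[-R,R]$. The bounds on the size and cost of Eval follow.

Define a linear operator $M_i$ on signed measures as follows. It sends the point mass at $a$ to the measure

$$B\mapsto\mathbb E\big[w\,\mathbf 1\{a'\in B\}\big],$$

where $w$ is the value returned by $\mathrm{Read}(i)$ started at $a$, and $a'$ is the final array. In the $\ell_1$ operator norm, $M_i$ has norm at most $R$ and $T_{i,t}$ has norm one.

Successive calls use fresh randomness, so reading a word $\omega$ of length $k$ corresponds to $M_\omega=M_{\omega_k}\cdots M_{\omega_1}$. Conditioning on the first branch gives

$$M_i=\Pi_i-\sum_{t,\omega}c_{i,t,\omega}T_{i,1-t}M_\omega. \tag{5}$$

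Put $e_i(y)=\|(M_i-y_i)\psi_y\|_1$, which is at most $R+1$. The telescoping identity

$$(M_\omega-y_\omega)\psi_y=\sum_{j=1}^k y_{\omega_1}\cdots y_{\omega_{j-1}}\,M_{\omega_k}\cdots M_{\omega_{j+1}}(M_{\omega_j}-y_{\omega_j})\psi_y$$

holds without any commutativity, and whether or not letters repeat. It gives

$$\|(M_\omega-y_\omega)\psi_y\|_1\le R^{|\omega|-1}\sum_j e_{\omega_j}(y). \tag{6}$$

Combining (1) and (5),

$$(M_i-y_i)\psi_y=(r_i-\hat r_i)(y)\,T_{i,1-y_i}\psi_y-\sum_{t,\omega}c_{i,t,\omega}T_{i,1-t}(M_\omega-y_\omega)\psi_y .$$

Take $\ell_1$ norms, apply (6), and then take $\|\cdot\|_P$ norms. With $E=\max_i\|e_i\|_P$, inequality (4) gives $E\le\delta+E/4$. Hence $E\le4\delta/3$.

The conditional mean of $\mathrm{Eval}(f)$ is the total mass of $\sum_\omega c_\omega M_\omega\psi_y$. By (6), its distance from $f$ in $\|\cdot\|_P$ is at most

$$E\sum_\omega|c_\omega|\,|\omega|\,R^{|\omega|-1}\le\frac{E\|f\|}{2R}\le\|f\|\delta.\qquad\square$$

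**Proof of Theorem 1.** The hypothesis gives $\|r_i\|\le1/9$, so we may take $\hat r_i=r_i$. Apply the bound $E\le4\delta/3=0$ with $P$ a point mass. This shows that $M_i\psi_y=y_i\psi_y$ for all $i$ and $y$. Now read the elements of $S$ in turn on one array and multiply the results. The product is bounded by $R^{|S|}$ and has conditional mean $y_S$. The moments $\mu_S$ determine $P$. $\square$

## B The calibration inequality

**Proof of Lemma 2.** Take $\varepsilon\le\rho/8$, and small enough that the expansion (2) has weight at most $1/9$. For $|x|\le\varepsilon$,

$$|\partial_x\sigma(t,x)-\sigma_{t,1}|\le(1-\varepsilon)^{-2}-1\le\rho/2 .$$

So this derivative lies in $[\rho/2,2]$. Put $h=u-z$ and $H=\|h\|_P$. Pointwise,

$$(r[u]-r[z])\,h\ge\frac\rho2h^2,\qquad |r[u]-r[z]|\le\frac2\rho|h|,\qquad |h|\le2\varepsilon. \tag{7}$$

Let $r$ be the true function $r_i$ of the anchor $A_i^v$. Write $r=r[u]+\zeta$. Then $|r[u]|\le C\varepsilon$ and $\|\zeta\|_P\le\tau/\rho$.

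Abbreviate $\chi_t=\chi_{i,t}$, and define errors $\xi_t,\xi'_t,\xi''_t$ by

$$\begin{aligned}
\mathbb E[\mathrm{Eval}^{v'}(\chi_t)\mid y]&=\chi_t+\xi_t,\\
\mathbb E[\mathrm{Eval}^{v'}(\chi_t r[z])\mid y]&=\chi_t r[z]+\xi'_t,\\
\textstyle\sum_Sh_S\,\mathbb E[\mathrm{Eval}^{v''}(\chi_ty_S)\mid y]&=\chi_th+\xi''_t.
\end{aligned}$$

Since $\|h\|\le2\varepsilon$ and $\|r[z]\|\le C\varepsilon$, Lemma 1 gives

$$\|\xi_t\|_P\le C\delta,\qquad \|\xi'_t\|_P,\ \|\xi''_t\|_P\le C\varepsilon\delta .$$

The three views are independent given $Y$, so the conditional mean of each product in (3) factorizes. Put $D=r-r[z]$. Using $(y_i-t)\chi_t=0$,

$$\begin{aligned}
\mathbb E[\langle G,h\rangle\mid y]
&=\sum_t\big[\chi_tD+(y_i-t+r)\xi_t-\xi'_t\big]\big[\chi_th+\xi''_t\big]\\
&=Dh+\sum_t\Big\{\chi_tD\xi''_t+\chi_t(r\xi_t-\xi'_t)h+\big((y_i-t+r)\xi_t-\xi'_t\big)\xi''_t\Big\}.
\end{aligned}$$

By (7), $\mathbb E[Dh]\ge\frac\rho2H^2-C\tau H$ and $\|D\|_P\le C(H+\tau)$. Cauchy–Schwarz bounds the expected absolute values of the three terms in braces.

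- The first is at most $C\varepsilon\delta(H+\tau)$.
- In the second, the parts containing $r[u]$ or $\xi'_t$ are at most $C\varepsilon\delta H$. The part containing $\zeta$ is at most $C\varepsilon\delta\tau$, because $|h|\le2\varepsilon$.
- The third is at most $C\varepsilon\delta^2$, because $|r|\le1/\rho$.

Thus

$$\mathbb E\langle G,h\rangle\ge\frac\rho2H^2-C(\tau+\varepsilon\delta)H-C\varepsilon\delta\tau-C\varepsilon\delta^2 .$$

The arithmetic–geometric mean inequality completes the proof. $\square$

## C Convergence and moment recovery

We use the standard guarantee for exponential weights (Freund and Schapire, 1997). Suppose linear gains are bounded in absolute value by $B$ on $K$ given points. Over $N'$ steps, the algorithm plays convex combinations of these points. Its total gain is at least that of any fixed point of their convex hull, minus $O(B\sqrt{N'\log K})$. This holds for every sequence of gains.

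**Proof of Theorem 2.** Let $\delta_j$ be the largest $\|\cdot\|_P$ error among the $3m$ guesses after round $j$. Initially $\delta_0\le1/\rho$.

*One round.* Fix round $j$ and an anchor with leakage $u$. Lemma 1 gives $|G_S|\le C(2R)^{|S|}$, so the gains are bounded by $C$ on $\mathcal U$. The set $\mathcal U$ has at most $2(m+1)^d$ vertices. The iterates $z_1,\dots,z_{2^j}$ therefore satisfy

$$2^{-j}\sum_\ell\langle G(z_\ell),u-z_\ell\rangle\le C\sqrt{L/2^j}.$$

Each step uses a fresh sample. By Azuma's inequality, we may replace every summand by its conditional mean given the past, at an additional cost of $C\sqrt{(L+J-j)/2^j}$. This fails with probability at most $\beta/(12m\,2^{J-j})$. The failure probabilities sum to at most $\beta/2$ over all anchors and rounds.

Apply Lemma 2 to each conditional mean. Convexity then bounds $\|u-\bar z\|_P^2$ for the average iterate $\bar z$. By (7), $\|r[\bar z]-r\|_P\le C(\|u-\bar z\|_P+\tau)$. Hence

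$$\delta_j^2\le C_1\varepsilon\,\delta_{j-1}^2+C\left(\tau^2+\sqrt{(L+J-j)/2^j}\right),$$

where $C_1$ is polynomial in $1/\rho$ and independent of $\varepsilon$.

*All rounds.* Choose $\varepsilon=\varepsilon_0$ small enough for Lemma 2 and so that $C_1\varepsilon_0\le1/4$. The series $\sum_{x\ge0}4^{-x}2^{x/2}\sqrt{1+x}$ converges, and $2^J\ge N/8$. Unrolling the recursion gives

$$\delta_J^2\le C\left(\tau^2+\sqrt{L/N}\right). \tag{8}$$

This proves the claim about $\hat p=q_{y_i}+\Delta\hat r$. Calibration has used at most $N/2$ samples.

*Bias of the majority.* Condition on the calibration samples, and fix $S$ with $|S|\le k$. For each $y$, define a linear functional $\kappa^v$ on multilinear polynomials in the variables of $S$ by

$$\kappa^v(y_I)=\mathbb E[\mathrm{Eval}^v(y_I)\mid Y=y],\qquad I\subseteq S .$$

Write $\kappa^v=\mathrm{ev}_y+\xi^v$, where $\mathrm{ev}_y$ is evaluation at $y$. Then $\xi^v(1)=0$. By Lemma 1, $|\xi^v(y_I)|\le C^k$ pointwise and $\|\xi^v(y_I)\|_P\le C^k\delta_J$.

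The estimator has conditional mean $(\kappa^1\otimes\kappa^2\otimes\kappa^3)(F_S)$. Expand this into eight terms.

- The term with no $\xi$ equals $y_S$.
- Each term with exactly one $\xi$ vanishes. Indeed, fixing two arguments of $F_S$ at $y$ makes it constant in the third.
- Each remaining term has expectation at most $C^k\delta_J^2$ in absolute value. This follows from Cauchy–Schwarz, since the coefficients of $F_S$ have absolute sum $5^{|S|}$.

So the bias is at most $C^k\delta_J^2$.

*Sampling error.* Each single-sample estimate is bounded by $C^k$. Hoeffding's inequality and a union bound over at most $(m+1)^k$ sets give error $C^k\sqrt{L/N}$, except with probability $\beta/2$. Together with (8), this proves the moment bound.

*Running time.* The expansion (2) is never written out. To sample one of its terms, propose the exponent $j$ geometrically, accept according to $|\sigma_{t,j}|$, and draw $j$ independent monomials of $z$ with probabilities proportional to $|z_S|R^{|S|}$. Given a table of these probabilities, this takes $\mathrm{poly}(d,\log m)$ expected time. Each calibration sample requires $O((m+1)^{d+1})$ evaluations and table updates. Each remaining sample requires at most $C^k(m+1)^k$ evaluations. $\square$

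**Proof of Corollary 1.** For identifiability, take $d=k=m$ and let $N\to\infty$. Two models with the same anchor law give the algorithm identically distributed inputs, and its output converges to the parameters of both.

For the quantitative statement, truncate each leakage at degree $d=\lceil\log_2(1/\alpha)\rceil$. This changes it by at most $\varepsilon_0(2R)^{-d}$ pointwise. Since $|\partial_x\sigma|\le2$, Theorem 2 applies with $\tau\le\alpha$. $\square$

## D Estimating the loadings

**Proof of Theorem 3.** Let $f_w=e^{-w\cdot\bar y}$, $h=(\theta_j-w)\cdot\bar y$ and $H=\|h\|_P$. The power series of $f_w$ has weight at most $e^{2RW}$, and $\|h\|\le4RW$. Conditional independence and Lemma 1 give

$$\mathbb E[\langle G(w),\theta_j-w\rangle\mid y]=(f_w-f_{\theta_j}+\xi)(h+\xi'),$$

where $\|\xi\|_P,\|\xi'\|_P\le e^{C(W+1)}\delta_J$. Pointwise, $(f_w-f_{\theta_j})h\ge e^{-W}h^2$ and $|f_w-f_{\theta_j}|\le|h|$. Therefore

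$$\mathbb E\langle G(w),\theta_j-w\rangle\ge\tfrac12e^{-W}H^2-e^{C(W+1)}\delta_J^2 .$$

The feasible set has $m+2$ vertices, and the gains are bounded by $e^{C(W+1)}$ on it. Apply the regret bound, Azuma's inequality and convexity as in Appendix C, with failure probability $\beta/n$ per observation. Together with (8), this gives the first claim.

For the second claim, the hypothesis on $Y_i$ says that every affine function $h$ with coefficient $h_i$ on $y_i$ satisfies $\|h\|_P^2\ge\gamma h_i^2$. $\square$

## E Indistinguishable models

**Proof of Theorem 4.** In both constructions, the anchors of $Y_2,\dots,Y_m$ are perfect. Every anchor of $Y_1$ equals one with probability $(1+x(Y))/2$, where a perfect anchor would have $x=y_1-1/2$. The joint law of $j$ such anchors depends only on the first $j$ moments of $x$.

*(a)* Let $\varsigma=2Y_2-1$ be uniform on $\{-1,1\}$, and set

$$\Pr(Y_1=1\mid Y_2)=\tfrac12-\lambda\varsigma,\qquad x=Y_1-\tfrac12+\lambda\varsigma .$$

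The leakage is $\lambda(2y_2-1)/2$, which has weight $8.5\lambda$. Given $Y_2$, the variable $x$ has mean zero and second moment $1/4-\lambda^2$. So the joint law of all four anchors is unchanged when $\lambda$ is replaced by $-\lambda$.

This replacement also preserves the law of $(Y_1,x)$, because $\varsigma$ is symmetric. It therefore preserves the tables $P(A_i^v\mid Y_i)$. However, $\operatorname{Cov}(Y_1,Y_2)=-\lambda/2$ changes sign.

*(b)* Put $\lambda=2\tau$, $a=\sqrt{1/4+3\lambda^2}$ and $\pi=1/(2a+1)$. Let the latent variables be independent, with $\mathbb EY_1=\pi$ and the others uniform. Let $\varsigma=\prod_{i\ge2}(2Y_i-1)$, and set

$$x=\begin{cases}a,&Y_1=1,\\-\tfrac12+\lambda\varsigma,&Y_1=0.\end{cases}$$

Since $a-1/2\le3\lambda^2\le\lambda$, the conditional probabilities are within $\tau$ of the nominal rates. From $\pi a=(1-\pi)/2$ we get $\mathbb Ex=0$ and

$$\mathbb Ex^3=\tfrac{1-\pi}2\left(a^2-\tfrac14-3\lambda^2\right)=0 .$$

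The second model replaces $(Y_1,x)$ by $(1-Y_1,-x)$. The first three moments of $x$ are unchanged, so the three anchors of $Y_1$ have the same law in both models. The means of $Y_1$ differ by

$$1-2\pi=\frac{12\lambda^2}{(2a+1)^2}\ge2\lambda^2=8\tau^2 .$$

It remains to include the other anchors. Let $B_i$ be the triple of anchors of $Y_i$, and let $B=(B_2,\dots,B_m)$. Then

$$\tfrac12\big[P(B\mid\varsigma=1)-P(B\mid\varsigma=-1)\big]=\bigotimes_{i\ge2}\tfrac12\big[P(B_i\mid Y_i=1)-P(B_i\mid Y_i=0)\big].$$

Each factor on the right has $\ell_1$ norm $11/16$. Since $B_1$ and $B$ are independent given $\varsigma$, their joint law in either model is within total variation distance $\frac12(11/16)^{m-1}$ of the product of its marginals. These products are the same in the two models. $\square$
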